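# MIMO Relay Beamforming with Per-Antenna Power Control: Exact Limits of Duality

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how accurately a direct-transmission dual can describe single-stream amplify-and-forward relaying when the source and the destination both have several antennas. The source has a total power budget, each relay antenna has its own budget, and there is no direct link. For one relay, Dong, Liang and Xiao bounded the optimal SNR by that of a dual MIMO system and left the gap open. With their noise covariance extended linearly to all dual input covariances, we show that the worst-case ratio is exactly $\prod_{k=1}^{d-1}(1+\frac1{2k})^2\sim4d/\pi$, where $d$ is the smaller of the source and destination antenna numbers. We then give another dual bound, valid for any number of relays and computed by one semi-definite program. Its worst-case ratio is exactly $1/C_*$, where $C_*$ is defined by a variational problem and $0.486<C_*<0.53$. Unless P = NP, no polynomial-time computable upper bound has a smaller worst-case ratio, even for networks of single-antenna relays. The proof rests on a new rounding lemma: every unit-trace covariance is realized by a random unit-norm beamformer under which no link gain is more variable than under Rayleigh fading.**

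***Index Terms*—amplify-and-forward, relay beamforming, per-antenna power, duality, semi-definite relaxation, hardness of approximation**

## I. Introduction

We consider the joint design of a source beamformer, relay processing matrices and a destination beamformer in a two-hop amplify-and-forward (AF) system with a power budget at each relay antenna.

Dong, Liang and Xiao [1] showed that, for one relay and fixed end beamformers, this system is dual to a direct single-input multiple-output (SIMO) system with uncertain noise. When both ends have several antennas, they obtained a dual multiple-input multiple-output (MIMO) system whose channel is the Kronecker product of the two hops. The relay system corresponds only to those dual inputs that are themselves Kronecker products. The dual therefore gives an upper bound [1, Proposition 5], whose tightness was not determined.

This leaves two questions. How loose is that bound? And how tight can any tractable bound be, if it must also cover the distributed relays of [1, Section V-B]? We answer both with sharp constants.

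### A. Contributions

For one relay, we bound the dual signal-to-noise ratio (SNR) in terms of the two single-hop SNRs (Theorem 1). Large relays with Rayleigh channels attain this bound asymptotically (Theorem 2). The worst-case gap is 3.5 dB for $d=2$, 6.8 dB for $d=4$ and 9.9 dB for $d=8$. The dual noise is not specified in [1] for non-product inputs. We use its linear extension, and show that no other choice of the beamformer covariances in the noise reduces the worst-case gap.

We next relax the rank of the two end beamformers while keeping them separate. The resulting bound applies to every grouping of the antennas into relays. It is within a factor $1/C_*$, or less than 3.14 dB, of the optimum for all channels and dimensions (Theorem 3).

Finally, we prove that this factor is exact for our bound, and that improving it by any method is NP-hard (Theorem 4).

### B. Related Work

The duality of [1] builds on that of Yu and Lan [2]. Tang, Chen and Li [3] later showed that a single relay has an optimal matrix of rank one. With perfect channel knowledge, this reduces the joint design to maximizing a positive semi-definite form over unit-modulus vectors. That problem has a $\pi/4$ approximation [4], which Briët, Regev and Saket proved optimal unless P = NP [5].

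For several relays, Jing and Jafarkhani [6] solved the single-antenna case. A multi-antenna source with a single-antenna destination was treated in [7], [8]. We know of no earlier constant-factor guarantee for the joint design with several relays. Our hardness proof uses the reduction of [5], which follows [9], on both hops. The linear objective of [5] would give only $(\pi/4)^2\approx0.617$. Relay noise and per-antenna saturation lower the threshold to $C_*$.

The constant in Theorem 1 is the squared 1-summing norm of $d$-dimensional complex Euclidean space [10], and the spherical averaging used with it is classical. Random beamformers with a prescribed covariance appear in stochastic beamforming [11]. We use the complex Bingham distribution [12], which Leake and Vishnoi studied as a maximum-entropy law and related to semi-definite rounding [13]. Its comparison with Rayleigh fading in Lemma 4 appears to be new.

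### C. Organization and Notations

Section II gives the model. Section III determines the gap of the dual in [1]. Section IV presents the new bound and proves its optimality, and Section V concludes.

*Notations:* $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. $\mathcal D$ denotes the positive semi-definite matrices of unit trace, of the size required by the context. Throughout, $\xi$ and $\eta$ are independent exponential variables of mean one.

## II. Problem Formulation

### A. System Model

The source has $M_s$ antennas and power $P_o$, and the destination has $M_d$ antennas. They use unit-norm beamformers $\mathbf b$ and $\mathbf r$. The $N$ relay antennas are partitioned into $K$ relays $\mathcal I_1,\dots,\mathcal I_K$, so the processing matrix $\mathbf W$ is block diagonal. The centralized system has $K=1$, and the distributed system has $K=N$.

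Let $\mathbf H_1,\mathbf H_2$ be the channels of the two hops, $\sigma_r^2,\sigma_d^2$ the variances of the white noise at the relays and the destination, and $P_i$ the budget of antenna $i$. Put
$$\mathbf A=\sqrt{P_o}\,\mathbf H_1/\sigma_r,\qquad \mathbf G=[\mathbf g_1,\dots,\mathbf g_N]=\mathbf H_2\,\mathrm{diag}(\sqrt{P_i})/\sigma_d .$$
After rescaling the rows of $\mathbf W$, the optimal SNR is
$$\mathrm{SNR}^o=\max_{\mathbf b,\mathbf r,\mathbf W}\ \frac{|\mathbf r^H\mathbf{GWAb}|^2}{1+\|\mathbf r^H\mathbf{GW}\|^2}\tag{1}$$
$$\text{subject to}\quad[\mathbf W(\mathbf I+\mathbf{Abb}^H\mathbf A^H)\mathbf W^H]_{ii}\le1,\quad i=1,\dots,N.\tag{2}$$
We assume $\mathrm{SNR}^o>0$. The rate corresponding to an SNR is $\frac12\log_2(1+\mathrm{SNR})$.

### B. Relay Processing for Given Beamformers

Let $\mathbf A_k$ consist of the rows of $\mathbf A$ in $\mathcal I_k$. For $\mathbf S,\mathbf R\in\mathcal D$, define
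$$\alpha_k=\mathrm{tr}(\mathbf A_k\mathbf S\mathbf A_k^H),\qquad\beta_k=\Big(\sum_{i\in\mathcal I_k}\sqrt{\mathbf g_i^H\mathbf R\mathbf g_i}\Big)^2,\tag{3}$$
$$\Gamma(\mathbf S,\mathbf R)=\max\left\{\frac{(\sum_ky_k)^2}{1+\sum_ky_k^2/\alpha_k}:\ 0\le y_k\le\sqrt{\frac{\alpha_k\beta_k}{1+\alpha_k}}\right\},\tag{4}$$
with $0/0=0$. The following reduction is essentially known [3], [6]–[8].

*Lemma 1:* For given $\mathbf b$ and $\mathbf r$, the maximum over $\mathbf W$ in (1) equals $\Gamma(\mathbf{bb}^H,\mathbf{rr}^H)$.

*Proof:* Let $y_k$ be the modulus of the signal delivered by relay $k$. By Cauchy–Schwarz, this relay adds at least $y_k^2/\alpha_k$ to the denominator of (1). By (2), each row $\mathbf w_i^H$ of its block satisfies $|\mathbf w_i^H\mathbf A_k\mathbf b|^2\le\alpha_k/(1+\alpha_k)$. Hence $y_k$ is feasible in (4).

Conversely, give relay $k$ the rows $y_k(\mathbf A_k\mathbf b)^H/(\alpha_k\sqrt{\beta_k})$, each rotated to cancel the phase of $\mathbf r^H\mathbf g_i$. These rows satisfy (2) and attain the objective in (4). ■

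## III. The Gap of the Kronecker Dual

In this section $K=1$ and $d=\min(M_s,M_d)$. Let
$$\gamma_1=\|\mathbf A\|^2,\qquad\gamma_2=\max_{\|\mathbf r\|=1}\Big(\sum_i|\mathbf g_i^H\mathbf r|\Big)^2 .$$
Lemma 1 gives
$$\frac1{\mathrm{SNR}^o}=\frac1{\gamma_1}+\frac1{\gamma_2}+\frac1{\gamma_1\gamma_2}.\tag{5}$$

### A. The Dual MIMO System

In our normalization, the dual of [1, Section IV-D] has channel $\mathbf G^T\otimes\mathbf A$ and a unit-norm input $\mathbf x=\mathrm{vec}(\mathbf X)$, where $\mathbf X$ is $M_s\times M_d$. Its noise covariance is
$$\mathbf\Sigma=\mathbf\Lambda\otimes(\mathbf I+\mathbf{ASA}^H)+(\mathbf G^H\mathbf{RG})^T\otimes\mathbf I,$$
where $\mathbf\Lambda\succ0$ is an uncertain diagonal matrix with $\mathrm{tr}\,\mathbf\Lambda\le1$. With $\mathbf h=\mathrm{vec}(\mathbf{AXG})$, its SNR is
$$D(\mathbf X;\mathbf S,\mathbf R)=\inf_{\mathbf\Lambda}\mathbf h^H\mathbf\Sigma^{-1}\mathbf h .$$

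For a product input $\mathbf X=\mathbf{br}^H$, [1] takes $\mathbf S=\mathbf{bb}^H$ and $\mathbf R=\mathbf{rr}^H$. The matrices $\mathbf{xx}^H$ of product inputs span all Hermitian matrices. This rule therefore has exactly one extension that is linear in $\mathbf{xx}^H$, namely $\mathbf S=\mathbf{XX}^H$ and $\mathbf R=\mathbf X^H\mathbf X$. We define
$$\mathrm{SNR}^D=\sup_{\|\mathbf X\|_F=1}D(\mathbf X;\mathbf{XX}^H,\mathbf X^H\mathbf X).$$

The duality of [1] holds for every input in the following form.

*Lemma 2:* Let $s(\mathbf W)=|\mathrm{tr}(\mathbf{GWAX})|$ and $n(\mathbf W)=\|\mathbf R^{1/2}\mathbf{GW}\|_F^2$. Then
$$D(\mathbf X;\mathbf S,\mathbf R)=\max\left\{\frac{s(\mathbf W)^2}{1+n(\mathbf W)}:\ [\mathbf W(\mathbf I+\mathbf{ASA}^H)\mathbf W^H]_{ii}\le1\ \ \forall i\right\}.\tag{6}$$

*Proof:* With $\mathbf w=\mathrm{vec}(\mathbf W^H)$, write $\mathbf h^H\mathbf\Sigma^{-1}\mathbf h=\sup_{\mathbf w}(2\,\mathrm{Re}\,\mathbf w^H\mathbf h-\mathbf w^H\mathbf\Sigma\mathbf w)$. The right side is convex in $\mathbf\Lambda$, so allowing $\mathbf\Lambda\succcurlyeq0$ does not change its infimum. The minimax theorem then gives
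$$D=\sup_{\mathbf W}\Big(2\,\mathrm{Re}\,\mathrm{tr}(\mathbf{GWAX})-n(\mathbf W)-\max_i[\mathbf W(\mathbf I+\mathbf{ASA}^H)\mathbf W^H]_{ii}\Big).$$
Optimizing a complex scale factor of $\mathbf W$ gives (6). ■

### B. The Exact Worst-Case Ratio

Let $\mathbf u$ be uniform on the unit sphere of $\mathbb C^d$. For $d\ge2$, $|u_1|^2$ has the $\mathrm{Beta}(1,d-1)$ law. Hence
$$\kappa_d\triangleq(\mathrm E|u_1|)^{-2}=\prod_{k=1}^{d-1}\Big(1+\frac1{2k}\Big)^2,\qquad d\le\kappa_d\sim\frac{4d}\pi .$$

*Theorem 1:* For $K=1$ and all channels and powers, $\mathrm{SNR}^o\le\mathrm{SNR}^D\le\Phi_d\le\kappa_d\,\mathrm{SNR}^o$, where
$$\frac1{\Phi_d}=\frac1{d\gamma_1}+\frac1{\kappa_d\gamma_2}+\frac d{\kappa_d\gamma_1\gamma_2}.\tag{7}$$

*Proof:* Product inputs give the first inequality. The last follows from (5) and $d\le\kappa_d$.

For the middle inequality, take a singular value decomposition $\mathbf X=\mathbf{B\Xi C}^H$ with $\mathbf\Xi$ of size $d\times d$, and let $\mathbf W$ be feasible in (6). By Cauchy–Schwarz,
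$$s^2\le\|\mathbf{AB}\|_F^2\,\|\mathbf{\Xi C}^H\mathbf{GW}\|_F^2=\|\mathbf{AB}\|_F^2\,n\le d\gamma_1n.\tag{8}$$

Put $\mathbf Q=\mathbf{AB\Xi}$ and $\mathbf M=\mathbf Q^H(\mathbf I+\mathbf{QQ}^H)^{-1}\mathbf Q$. The rows of $\mathbf W$ satisfy $\mathbf w_i^H(\mathbf I+\mathbf{QQ}^H)\mathbf w_i\le1$. Therefore
$$s=\Big|\sum_i\mathbf w_i^H\mathbf{QC}^H\mathbf g_i\Big|\le\sum_i\|\mathbf M^{1/2}\mathbf C^H\mathbf g_i\|.\tag{9}$$
Every $\mathbf v\in\mathbb C^d$ satisfies $\|\mathbf v\|=\sqrt{\kappa_d}\,\mathrm E|\mathbf v^H\mathbf u|$, so
$$s\le\sqrt{\kappa_d}\,\mathrm E\sum_i|\mathbf g_i^H\mathbf{CM}^{1/2}\mathbf u|\le\sqrt{\kappa_d\gamma_2}\,\mathrm E\|\mathbf M^{1/2}\mathbf u\|\le\sqrt{\kappa_d\gamma_2\,\mathrm{tr}(\mathbf M)/d}.$$
Since $\|\mathbf Q\|_F^2\le\gamma_1$ and $t/(1+t)$ is concave and increasing, $\mathrm{tr}(\mathbf M)/d\le\gamma_1/(d+\gamma_1)$. This bounds $1/s^2$ from below, and (8) bounds $n/s^2$. Adding the two bounds gives $(1+n)/s^2\ge1/\Phi_d$. ■

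The bound (7) is asymptotically attained by typical channels.

*Theorem 2:* Let $K=1$, fix $M_s$ and $M_d$, and let $N\to\infty$. Let $\mathbf H_1,\mathbf H_2$ have i.i.d. $\mathcal{CN}(0,1)$ entries, and let $P_i=P_r$ for all $i$. The noise variances are fixed, and the powers may depend on $N$. Almost surely:

1. $\mathrm{SNR}^D/\Phi_d\to1$.
2. If $NP_o\to\infty$ and $N^2P_r\to0$, then
$$\sup_{\|\mathbf X\|_F=1}\ \inf_{\mathbf S,\mathbf R\in\mathcal D}D(\mathbf X;\mathbf S,\mathbf R)\ge(\kappa_d-o(1))\,\mathrm{SNR}^o .$$

*Proof:* See Appendix A. ■

Thus the supremum of $\mathrm{SNR}^D/\mathrm{SNR}^o$ over $N$, channels and powers is exactly $\kappa_d$. By part 2, no other rule for choosing $\mathbf S$ and $\mathbf R$ makes it smaller. For fixed $P_o$ and any $P_r$, part 1 shows that the ratio is asymptotically at least $d$.

In [1, Section IV], the source of the relay system also has per-antenna budgets, while the dual keeps a total budget. This variant has an exact answer too.

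*Proposition 1:* For $K=1$, if (1) is further restricted to $|b_j|^2\le1/M_s$ for all $j$, the supremum of the ratio becomes $\max(M_s,\kappa_d)$.

*Proof:* See Appendix B. ■

## IV. A Dual Bound with the Optimal Gap

We return to arbitrary $K$ and a total source power budget.

### A. The Covariance Bound

Define
$$\mathrm{SNR}^C=\max_{\mathbf S,\mathbf R\in\mathcal D}\Gamma(\mathbf S,\mathbf R).$$
By Lemma 1, $\mathrm{SNR}^C\ge\mathrm{SNR}^o$. Substituting $y_k=w_k\sqrt{\alpha_k\beta_k}$ in (4) and repeating the proof of Lemma 2 gives
$$\Gamma(\mathbf S,\mathbf R)=\inf_{\lambda_k>0,\ \sum_k\lambda_k\le1}\ \sum_k\frac{\alpha_k\beta_k}{\lambda_k(1+\alpha_k)+\beta_k}.$$
This is again the SNR of a direct SIMO system with uncertain noise, now with $K$ receive antennas.

*Proposition 2:* $1/\mathrm{SNR}^C$ is the value of a semi-definite program, and can be computed to any relative accuracy in polynomial time.

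*Proof:* Discard relays with $\mathbf A_k=0$ and antennas with $\mathbf g_i=0$. In (4), divide each $y_k$ by $Y=\sum_ky_k$ and put $\tilde{\mathbf R}=\mathbf R/Y^2$. Split $y_k$ among the antennas of relay $k$ in proportion to $(\mathbf g_i^H\mathbf R\mathbf g_i)^{1/2}$. This shows that $1/\mathrm{SNR}^C$ equals
$$\begin{aligned}\min\quad&\mathrm{tr}\,\tilde{\mathbf R}+\sum_k\frac{(\sum_{i\in\mathcal I_k}u_i)^2}{\alpha_k}\\ \text{subject to}\quad&u_i^2+u_i^2/\alpha_k\le\mathbf g_i^H\tilde{\mathbf R}\mathbf g_i\quad(i\in\mathcal I_k),\\ &u_i\ge0,\quad\textstyle\sum_iu_i=1,\quad\mathbf S\in\mathcal D,\quad\tilde{\mathbf R}\succcurlyeq0 .\end{aligned}$$
Each $\alpha_k$ is linear in $\mathbf S$, so Schur complements give a semi-definite program. Uniform $u_i$, with $\mathbf S=\mathbf I/M_s$ and $\tilde{\mathbf R}$ a large multiple of $\mathbf I$, is strictly feasible. The objective bounds $\tilde{\mathbf R}$ and is at least $1/\|\mathbf A\|_F^2$. The ellipsoid method therefore applies. ■

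### B. The Constant $C_*$

For $p\in(0,1)$, $n\ge0$ and integrable random gains $U,V\ge0$, let
$$\Psi_p(n;U,V)=\sup\big\{\mathrm E[\sqrt U z]:\ z\ge0,\ \ \mathrm Ez^2\le n,\ \ z^2(1-p+pU)\le V\big\},\tag{10}$$
where $z$ is a function of $(U,V)$. We define
$$C_*=\inf_{0<p<1}\Psi_p(1;\xi,\eta)^2.\tag{11}$$

To interpret (11), consider a relay that operates at full power with first-hop SNR $p/(1-p)$. Now let both of its links undergo Rayleigh fading. Then $\Psi_p(1;\xi,\eta)$ is the largest fraction of its mean signal amplitude that it can keep without exceeding its power budget or forwarding more noise on average.

For $\theta\ge0$, put
$$h_\theta(u,v)=\max\{\sqrt u\,z-\theta z^2:\ z\ge0,\ z^2(1-p+pu)\le v\}.$$

*Lemma 3:* The function $\Psi_p^2$ is concave and nondecreasing in $n$, and for $n>0$,
$$\Psi_p(n;U,V)=\min_{\theta\ge0}\big(\theta n+\mathrm Eh_\theta(U,V)\big).\tag{12}$$
The function $h_\theta$ is nondecreasing in both arguments, and is separately concave in $u$, in $\sqrt v$ and in $v$. Moreover, $0\le h_\theta(u,v)\le\sqrt{uv/(1-p)}$.

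*Proof:* The constraints in (10) are linear in $z^2$. By the reverse Minkowski inequality, $(\mathrm E\sqrt{Uz^2})^2$ is concave in $z^2$. Hence $\Psi_p^2$ and $\Psi_p$ are concave in $n$, and they are clearly nondecreasing. Pointwise maximization gives $\sup_n(\Psi_p(n)-\theta n)=\mathrm Eh_\theta$. Taking for $\theta$ a supergradient at $n$ proves (12).

Next, $h_\theta$ is the maximum of a concave function over an interval $[0,c\sqrt v]$. It is therefore concave and nondecreasing in $\sqrt v$, and hence in $v$. With $s=\sqrt uz$, it is the maximum of $s-\theta s^2/u$ over $0\le s\le\sqrt{uv/(1-p+pu)}$. This objective is jointly concave in $(s,u)$, the upper limit is concave in $u$, and both are nondecreasing in $u$. The remaining claims follow. ■

*Proposition 3:* $0.486<C_*<0.53$.

*Proof:* See Appendix C. ■

### C. Rounding to Unit-Norm Beamformers

The SNR is not homogeneous in $\mathbf b$, so the usual analysis of a normalized Gaussian sample does not apply. We need a beamformer of exactly unit norm whose link gains are as favorable as Gaussian ones.

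*Lemma 4:* For every $\mathbf S\in\mathcal D$ there is a random unit vector $\mathbf b$ with $\mathrm E\,\mathbf{bb}^H=\mathbf S$ such that
$$\mathrm E\,\varphi(|\mathbf a^H\mathbf b|^2)\ge\mathrm E\,\varphi(\xi\,\mathbf a^H\mathbf{Sa})$$
for every vector $\mathbf a$ and every concave $\varphi:[0,\infty)\to[0,\infty)$.

*Proof:* See Appendix D. ■

*Theorem 3:* Consider any partition of the antennas into relays, with a total source power budget. Given $\mathbf S,\mathbf R\in\mathcal D$, draw $\mathbf b$ and $\mathbf r$ independently according to Lemma 4. Then $\mathrm E\,\Gamma(\mathbf{bb}^H,\mathbf{rr}^H)\ge C_*\Gamma(\mathbf S,\mathbf R)$. Consequently,
$$C_*\,\mathrm{SNR}^C\le\mathrm{SNR}^o\le\mathrm{SNR}^C,$$
and the rates corresponding to $\mathrm{SNR}^o$ and $\mathrm{SNR}^C$ differ by less than 0.53 bit.

*Proof:* Let $y_k$ attain (4) for $(\mathbf S,\mathbf R)$, and switch off the relays with $y_k=0$. Write the gains (3) of $(\mathbf{bb}^H,\mathbf{rr}^H)$ as $\alpha_kU_k$ and $\beta_kV_k$. Put $p_k=\alpha_k/(1+\alpha_k)$, and let $\mathbf a_i^H$ be the rows of $\mathbf A$.

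The variable $U_k$ is a convex combination of the variables $|\mathbf a_i^H\mathbf b|^2/(\mathbf a_i^H\mathbf S\mathbf a_i)$. Likewise, $\sqrt{V_k}$ is a convex combination of the variables $|\mathbf g_i^H\mathbf r|/(\mathbf g_i^H\mathbf R\mathbf g_i)^{1/2}$. Links of zero mean gain vanish almost surely and are omitted. Since $U_k$ and $V_k$ are independent, Lemmas 3 and 4 give, for every $\theta$,
$$\mathrm Eh_\theta(U_k,V_k)\ge\mathrm Eh_\theta(\xi,V_k)\ge\mathrm Eh_\theta(\xi,\eta).$$
By (12), $\Psi_{p_k}(1;U_k,V_k)\ge\sqrt{C_*}$.

Fix $0<c<C_*$. Choose $z_k$ feasible in (10) for $p_k$ and $n=1$, with $\mathrm E[\sqrt{U_k}z_k]\ge\sqrt c$. Set $y_k'=y_k\sqrt{U_k}z_k$. Then
$$y_k'^2\le\frac{\alpha_k\beta_k}{1+\alpha_k}\cdot\frac{U_kV_k}{1-p_k+p_kU_k}=\frac{\alpha_kU_k\,\beta_kV_k}{1+\alpha_kU_k},$$
so $y'$ is feasible in (4) for every realization. Hence
$$\sum_ky_k'\le\Gamma(\mathbf{bb}^H,\mathbf{rr}^H)^{1/2}\Big(1+\sum_kz_k^2y_k^2/\alpha_k\Big)^{1/2}.$$
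Taking expectations and applying Cauchy–Schwarz,
$$c\Big(\sum_ky_k\Big)^2\le\mathrm E\,\Gamma(\mathbf{bb}^H,\mathbf{rr}^H)\Big(1+\sum_ky_k^2/\alpha_k\Big).$$
Let $c\uparrow C_*$. The rate difference is at most $\frac12\log_2(1/C_*)<0.53$. ■

### D. A Matching Lower Bound

*Theorem 4:* Fix $C\in(C_*,1)$, and consider networks of single-antenna relays with $M_s$, $M_d$ and $N$ unrestricted.

1. There is a network with $\mathrm{SNR}^o\le C\,\mathrm{SNR}^C$.
2. Given rational channels, powers and a threshold $\Gamma_0$, it is NP-hard to distinguish $\mathrm{SNR}^o\ge\Gamma_0$ from $\mathrm{SNR}^o\le C\Gamma_0$.

Hence, unless P = NP, no polynomial-time computable upper bound on $\mathrm{SNR}^o$ has a worst-case ratio below $1/C_*$.

Both parts use one construction. Let $\mathcal F$ be the class of concave nondecreasing functions on $[0,\infty)$ with $0\le\varphi(u)\le\sqrt u$. Call an $m\times M$ matrix $\mathbf L$ *$\epsilon$-fading* if, for a uniform row index $\omega$,
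$$\mathrm E\,\varphi(|[\mathbf{Lb}]_\omega|^2)\le\mathrm E\,\varphi(\xi)+\epsilon\qquad\text{for all }\varphi\in\mathcal F\text{ and all unit }\mathbf b.\tag{13}$$

*Lemma 5:* Fix $0<\epsilon\le0.1$.

1. There is an $\epsilon$-fading matrix all of whose rows have squared norm $M$.
2. It is NP-hard to distinguish $\epsilon$-fading matrices from matrices for which some unit $\mathbf b$ gives $|[\mathbf{Lb}]_\omega|=1$ for all $\omega$. Here $\mathbf L$ is a rational complex matrix times the square root of an integer.

*Proof:* See Appendix E. ■

*Proof of Theorem 4:* We first choose the parameters. Rescaling $z$ in (10) shows that $\Psi_p(1;\xi,\eta)$ is continuous in $p$. Choose a rational $p$ with $\Psi_p(1;\xi,\eta)^2<C$. By Lemma 3, a supporting line of $\Psi_p^2$ at $n=1$ has nonnegative slope and intercept. Perturbing this line, we find $C'<C$ and a rational $\tau\in(0,1)$ with
$$\Psi_p(n;\xi,\eta)^2\le C'(1-\tau+\tau n)\qquad\text{for all }n\ge0.\tag{14}$$
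Put $F=p/(1-p)$ and $c=\tau/(1-\tau)$.

Given $\mathbf L$ with rows $\mathbf l_\omega^H$, take $N=m^2$ relays indexed by pairs $(\omega,\omega')$. Relay $(\omega,\omega')$ has first-hop row $\sqrt F\,\mathbf l_\omega^H$ and second-hop column $\sqrt{c(1+F)/N}\,\mathbf l_{\omega'}$. The scalar factors can be absorbed into rational powers.

For a uniformly chosen relay, $U=\mathbf l_\omega^H\mathbf S\mathbf l_\omega$ and $V=\mathbf l_{\omega'}^H\mathbf R\mathbf l_{\omega'}$ are independent. Substituting $y=\sqrt{cFU/N}\,z$ in (4) gives
$$\Gamma(\mathbf S,\mathbf R)=\Gamma_0\max\left\{\frac{(\mathrm E[\sqrt Uz])^2}{1-\tau+\tau\mathrm Ez^2}:\ z\ge0,\ z^2(1-p+pU)\le V\right\},\tag{15}$$
where $\Gamma_0=NF\tau$. If $U=V=1$ identically, then $z=1$ gives $\Gamma\ge\Gamma_0$.

Now suppose that $\mathbf L$ is $\epsilon$-fading, $\mathbf S=\mathbf{bb}^H$ and $\mathbf R=\mathbf{rr}^H$. By (13), $\mathrm E\sqrt V\le\sqrt\pi/2+\epsilon\le1$. By Lemma 3, the function $u\mapsto h_\theta(u,v)\sqrt{(1-p)/v}$ belongs to $\mathcal F$ for every $v>0$, and the same holds with the arguments exchanged. Applying (13) to each argument in turn gives
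$$\mathrm Eh_\theta(U,V)\le\mathrm Eh_\theta(\xi,\eta)+2\epsilon/\sqrt{1-p}\qquad\text{for all }\theta\ge0.$$
Any $z$ feasible in (15), with $n=\mathrm Ez^2>0$, satisfies $\mathrm E[\sqrt Uz]\le\theta n+\mathrm Eh_\theta(U,V)$. Minimizing over $\theta$ and using (12) and (14), we obtain
$$\sqrt{\mathrm{SNR}^o/\Gamma_0}\le\sqrt{C'}+\frac{2\epsilon}{\sqrt{(1-p)(1-\tau)}}\le\sqrt C$$
for a sufficiently small $\epsilon$ depending only on $C$.

For the matrix in part 1 of Lemma 5, the choice $\mathbf S=\mathbf R=\mathbf I/M$ gives $U=V=1$. Thus $\mathrm{SNR}^C\ge\Gamma_0$, which proves part 1. If instead a unit $\mathbf b$ gives $|[\mathbf{Lb}]_\omega|=1$ for all $\omega$, then $\mathbf r=\mathbf b$ gives $\mathrm{SNR}^o\ge\Gamma_0$. Part 2 now follows from part 2 of Lemma 5. ■

Repeating the rows of $\mathbf L$ makes $\Gamma_0$ arbitrarily large. The rate gap $\frac12\log_2(1/C_*)$ is therefore optimal in the same two senses.

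## V. Conclusion

For one relay, the Kronecker dual of [1], with its noise extended linearly, overestimates the optimal SNR by a worst-case factor of exactly $\kappa_d\sim4d/\pi$. The covariance bound applies to any number of relays and has worst-case factor $1/C_*$, which lies between 2.75 dB and 3.14 dB. Over all such networks, no polynomial-time bound does better unless P = NP.

We have not found a closed form for $C_*$ or proved where the infimum in (11) is approached. Theorem 3 also assumes a total source power budget. The multi-relay problem with per-antenna budgets at the source is not settled here.

## Appendix A: Proof of Theorem 2

Fix matrices $\mathbf B$ and $\mathbf C$ with $d$ orthonormal columns, and let $\mathbf X=\mathbf{BC}^H/\sqrt d$. Put $\ell_i=\|\mathbf C^H\mathbf g_i\|$, $\mathbf u_i=\mathbf C^H\mathbf g_i/\ell_i$ and $\ell=\sum_i\ell_i$. Let $\gamma$ be the smallest eigenvalue of $\mathbf A^H\mathbf A$. The strong law of large numbers, applied uniformly over the unit sphere for $\gamma_2$, gives
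$$\gamma\sim\gamma_1,\qquad\ell^2\sim\kappa_d\gamma_2,\qquad\sum_i\mathbf g_i\mathbf u_i^H=\frac\ell d(\mathbf C+o(1)).\tag{16}$$
These relative errors do not depend on the powers.

For $\mathbf S\in\mathcal D$, let $\mathbf W$ have rows $\mathbf w_i^H$, where
$$\mathbf w_i=t_i\mathbf A(\mathbf A^H\mathbf A)^{-1}\mathbf{Bu}_i,\qquad t_i=(1/\gamma+\mathbf u_i^H\mathbf B^H\mathbf{SBu}_i)^{-1/2}.$$
This matrix is feasible in (6), and $s=\sum_it_i\ell_i/\sqrt d$. By (16), $\sum_i(\ell_i/\ell)\mathbf u_i\mathbf u_i^H\to\mathbf I/d$. Jensen's inequality therefore gives, uniformly in $\mathbf S$,
$$s^2\ge(1-o(1))\frac{\ell^2/d}{1/\gamma_1+1/d}=(1-o(1))\frac{\kappa_d\gamma_1\gamma_2}{d+\gamma_1}.\tag{17}$$

If $\mathbf S=\mathbf{XX}^H$, all $t_i$ equal a common value $t$. Then (16) gives
$$n\le\|\mathbf{GW}\|^2\le(1+o(1))\frac{t^2\ell^2}{d^2\gamma_1}=(1+o(1))\frac{s^2}{d\gamma_1}.$$
Together with (17) and Theorem 1, this proves part 1.

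For arbitrary $\mathbf S$ and $\mathbf R$, we have $\|\mathbf w_i\|\le1$, so $n\le\|\mathbf{GW}\|^2\le\gamma_2$. In part 2, $\gamma_1\to\infty$ and $\gamma_2\to0$. Thus (17) gives $D\ge(\kappa_d-o(1))\gamma_2$, while $\mathrm{SNR}^o\le\gamma_2$. ■

## Appendix B: Proof of Proposition 1

The restricted optimum is (5) with $\gamma_1$ replaced by $\gamma_1'$, the maximum of $\|\mathbf{Ab}\|^2$ over the restricted set. Independent uniform phases show that $\|\mathbf A\|_F^2\le M_s\gamma_1'$.

In the proof of Theorem 1, let $q_1\ge\dots\ge q_d$ be the singular values of $\mathbf Q$, padded with zeros if necessary, and let $q_{d+1}=0$. Then $\sum_kq_k\le\|\mathbf{AB}\|_F\|\mathbf\Xi\|_F\le\|\mathbf A\|_F$. With $\chi(q)=q/\sqrt{1+q^2}$, we can write
$$\mathbf M^{1/2}=\sum_k(\chi(q_k)-\chi(q_{k+1}))\mathbf P_k,$$
where $\mathbf P_k$ is an orthogonal projection of rank $k$. Spherical averaging in its range gives $\sum_i\|\mathbf P_k\mathbf C^H\mathbf g_i\|\le\sqrt{\kappa_k\gamma_2}$.

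Let $\kappa_0=0$ and $\delta_k=\sqrt{\kappa_k}-\sqrt{\kappa_{k-1}}$. The product formula shows that $0<\delta_k\le1$. By (9), summation by parts and the concavity of $\chi$,
$$s\le\sqrt{\gamma_2}\sum_k\delta_k\chi(q_k)\le\sqrt{\kappa_d\gamma_2}\;\chi\big(\|\mathbf A\|_F/\sqrt{\kappa_d}\big).$$
Also, $s^2\le\|\mathbf A\|_F^2\,n$ by (8). Hence
$$\frac1{\mathrm{SNR}^D}\ge\frac1{M_s\gamma_1'}+\frac1{\kappa_d\gamma_2}+\frac1{M_s\gamma_1'\gamma_2},$$
which proves the upper bound.

Theorem 2 gives the lower bound $\kappa_d$. If $\mathbf A$ has one nonzero column, then $\gamma_1=M_s\gamma_1'$. Product inputs and $\gamma_2\to\infty$ then give the lower bound $M_s$. ■

## Appendix C: Proof of Proposition 3

*Lower bound.* Let $v_0^2=e-1$ and $q=1-p+p\xi$. Take $z=\min(v_0,\sqrt{\eta/q})$, so that $\Pr(z>v\mid\xi)=e^{-qv^2}$ for $v<v_0$. It follows that $\mathrm Ez^2$ is convex in $p$. It is less than one at $p=0$ and equals $\ln(1+v_0^2)=1$ at $p=1$. Hence $z$ is feasible for all $p$.

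With $t=1-p$,
$$\mathrm E[\sqrt\xi z]=\frac{\sqrt\pi}2\int_0^{v_0}e^{-tv^2}(1+pv^2)^{-3/2}\,dv .$$
Substitute $u=v/\sqrt{1+v^2}$, and put $u_0=\sqrt{1-1/e}$. Using $e^x\ge1+x$ and $-\ln(1-x)\ge x+x^2/2$, the integral is at least
$$\int_0^{u_0}\Big(1-\frac{tu^2}{1-u^2}+\frac32tu^2+\frac34t^2u^4\Big)du=u_0-t\Big(\mathrm{artanh}\,u_0-u_0-\frac{u_0^3}2\Big)+\frac{3t^2u_0^5}{20}.$$
This exceeds $0.7950-0.0387t+0.0476t^2>0.787$. Thus $C_*\ge(\pi/4)(0.787)^2>0.486$.

*Upper bound.* Since $h_\theta(\xi,\eta)\le\sqrt{\eta/p}$, dominated convergence lets us take $p\to1$ in the bound given by (12) for a fixed $\theta>0$. At $p=1$, the maximizing value of $s=\sqrt\xi z$ is $\min(\sqrt\eta,\xi/(2\theta))$. Hence $\sqrt{C_*}\le J_1+\theta(1-J_2)$, where
$$J_1=\mathrm Es=\int_0^\infty e^{-v^2-2\theta v}dv,\qquad J_2=\mathrm E\frac{s^2}\xi=\int_0^\infty e^{-2\theta v}\,\frac{1-e^{-v^2}}v\,dv .$$
We have $\int_0^\infty(e^{-2\theta v}-e^{-v^2})\,dv/v=-\ln(2\theta)-\gamma_E/2$, where $\gamma_E$ is Euler's constant. Taylor bounds on $e^{-2\theta v}$ then give
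$$J_1\le\frac{\sqrt\pi}2\Big(1+\theta^2+\frac{\theta^4}2\Big)-\theta-\frac{2\theta^3}3,\qquad J_2\ge-\ln(2\theta)-\frac{\gamma_E}2+\sqrt\pi\,\theta-\theta^2 .$$
At $\theta=0.185$, these yield $J_1<0.72786$ and $J_2>0.9993$. Therefore $C_*<0.728^2<0.53$. ■

## Appendix D: Proof of Lemma 4

For a Hermitian matrix $\mathbf B$, the complex Bingham law has density proportional to $\exp(\mathbf b^H\mathbf{Bb})$ on the unit sphere of $\mathbb C^M$. We first prove the following statement.

*Claim:* For $M\ge2$, every Hermitian $\mathbf B$ and every $\mathbf a\ne0$, the variable $T=|\mathbf a^H\mathbf b|^2$ has a log-concave density.

We use the fact that convolution preserves log-concavity, and two published results.

- If $T\ge0$ has a log-concave density, then the sequence $\mathrm ET^m/m!$, $m\ge0$, is log-concave [14].
- If $Y_1,\dots,Y_l$ are independent with log-concave densities and $g$ is nondecreasing in each argument, then $\mathrm E[g(Y_1,\dots,Y_l)\mid\sum_jY_j=y]$ is nondecreasing in $y$ [15].

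*A preliminary fact.* Let $\psi(s)=\sum_{m\ge0}s^m/(m!)^2$, which is the average of $e^{2\sqrt s\cos\phi}$ over a uniform phase $\phi$. Suppose that $T'\ge0$ is bounded, and is either constant or has a log-concave density. Then
$$s\mapsto\mathrm E\,\psi(sT')\ \text{ is log-concave on }(0,\infty).\tag{18}$$
This is trivial if $T'=0$. Otherwise, put $\mu_m=\mathrm ET'^m/m!$, so that the function is $\sum_m\mu_ms^m/m!$. Its logarithmic derivative is the mean of $\mu_{m+1}/\mu_m$ under weights proportional to $\mu_ms^m/m!$. The ratios are nonincreasing in $m$, and the weights increase stochastically with $s$. This proves (18). In particular, $\psi$ is log-concave.

*Proof of the Claim:* We use induction on $M$. The argument below also covers the base case $M=2$.

After scaling $\mathbf a$ and making a unitary change of basis, we may assume that $\mathbf a=\mathbf e_1$ and
$$\mathbf B=\begin{bmatrix}\lambda_1&\mathbf v^H\\\mathbf v&\mathbf B'\end{bmatrix},\qquad\mathbf B'=\mathrm{diag}(\lambda_2,\dots,\lambda_M).$$
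Subtracting a multiple of $\mathbf I$, we may also assume that all $\lambda_j<0$.

Under the uniform law on the sphere, the squared moduli are uniform on the simplex, and the phases are independent and uniform. Averaging over the phases shows that $T$ has density proportional to $e^{\lambda_1t}f(t,1-t)$ on $(0,1)$. Here $f(x,\cdot)$ is the convolution, on $y\ge0$, of the functions
$$k_j(x,y)=e^{\lambda_jy}\,\psi(|v_j|^2xy),\qquad j=2,\dots,M .$$
The function $f$ is smooth and positive for $x,y>0$. We determine the signs of the three second derivatives of $\log f$.

1. Each $k_j$ is log-concave in $y$. Hence $\partial_y^2\log f\le0$.

2. For fixed $x$, let $Y_j$ be independent with densities proportional to $k_j(x,\cdot)$. Then
$$\partial_x\log f(x,y)=\mathrm E\Big[\sum_j\partial_x\log k_j(x,Y_j)\ \Big|\ \sum_jY_j=y\Big].$$
Since $\psi$ has positive coefficients, $s\psi'(s)/\psi(s)$ is increasing. Each summand is therefore nondecreasing in $Y_j$. By [15], $\partial_x\partial_y\log f\ge0$.

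3. Averaging only over the common phase of the last $M-1$ coordinates gives
$$f(x,y)=c(y)\,\mathrm E\,\psi(xy|\mathbf v^H\mathbf u|^2),$$
where $\mathbf u$ is Bingham on $\mathbb C^{M-1}$ with parameter $y\mathbf B'$. The variable $|\mathbf v^H\mathbf u|^2$ is constant if $M=2$ or $\mathbf v=0$. Otherwise it has a log-concave density, by induction. By (18), $\partial_x^2\log f\le0$.

Combining the three signs,
$$\frac{d^2}{dt^2}\log f(t,1-t)=(\partial_x^2-2\partial_x\partial_y+\partial_y^2)\log f\le0,$$
which proves the Claim.

*Choice of the distribution.* Restrict to the range of $\mathbf S$. If $\mathbf S$ has rank one, take its unit eigenvector and apply Jensen's inequality.

Otherwise, the eigenvalues of $\mathbf S$ form an interior point of the simplex. Exponential tilts of the uniform law on the simplex attain every interior point as a mean. Hence some $\mathbf B$, diagonal in an eigenbasis of $\mathbf S$, gives a Bingham vector with $\mathrm E\,\mathbf{bb}^H=\mathbf S$.

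The case $\mathbf a^H\mathbf{Sa}=0$ is trivial. In the remaining case, let $f_T$ be the density of $|\mathbf a^H\mathbf b|^2$, and let $f_E$ be the exponential density with the same mean. By the Claim, $\{f_T>f_E\}$ is a bounded nondegenerate interval. Let $l$ be the affine function that agrees with $\varphi$ at its endpoints. Concavity gives $(\varphi-l)(f_T-f_E)\ge0$ everywhere. The two densities have equal mass and mean, so $\int l\,(f_T-f_E)=0$. Therefore $\int\varphi\,(f_T-f_E)\ge0$. ■

## Appendix E: Proof of Lemma 5

Every $\varphi\in\mathcal F$ satisfies $\varphi'(u)\le\varphi(u)/u\le u^{-1/2}$ almost everywhere. Hence $w\mapsto\varphi(|w|^2)$ is 2-Lipschitz. Convergence in the Wasserstein distance $W_1$ therefore gives convergence of expectations uniformly over $\mathcal F$.

*Part 1.* Let $\mathbf l$ be uniform on the sphere of radius $\sqrt M$ in $\mathbb C^M$. For a unit $\mathbf b$, the law of $\mathbf l^H\mathbf b$ does not depend on $\mathbf b$, and it tends to $\mathcal{CN}(0,1)$ in $W_1$ as $M\to\infty$. Fix $M$ so that this distance is at most $\epsilon/4$. As the rows, take finitely many points of the sphere whose empirical law is within $\epsilon/4$ of the law of $\mathbf l$. Then (13) holds.

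*Part 2.* We use Smooth Label Cover as stated in [5, Theorem 2.1]. For all $\zeta,\mu>0$ there are constants $n$, $k$ and $t$, with $t$ depending only on $\zeta$, for which the following holds. An instance is a regular graph on a vertex set $\mathcal V$, with maps $\pi_{ev}:[n]\to[k]$ for each edge $e$ and endpoint $v$. It has three properties:

- Every fiber of $\pi_{ev}$ has at most $t$ elements.
- At each vertex, any two distinct labels have the same image on at most a fraction $\mu$ of the incident edges.
- Any fraction $\delta$ of the vertices spans at least a fraction $\delta^2/2$ of the edges.

A labeling satisfies an edge if the labels of its endpoints have the same image. It is NP-hard to distinguish instances in which some labeling satisfies all edges from instances in which every labeling satisfies less than a fraction $\zeta$.

*Construction.* As in [5], let $\mathcal H$ be the space of vectors $\mathbf c=(\mathbf c_v)_{v\in\mathcal V}$, with $\mathbf c_v\in\mathbb C^n$, such that
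$$\sum_{i\in\pi_{ev}^{-1}(j)}c_v(i)=\sum_{i\in\pi_{ew}^{-1}(j)}c_w(i)\qquad\text{for all edges }e=(v,w)\text{ and all }j.\tag{19}$$
Let $\mathbf\Pi$ be the orthogonal projection onto $\mathcal H$, which is rational. Index the rows of $\mathbf L$ by pairs $(v,\mathbf z)$, where $\mathbf z$ is a vector of $n$ fourth roots of unity, and set
$$[\mathbf{Lb}]_{(v,\mathbf z)}=\mathbf z^T\mathbf c_v,\qquad\mathbf c=\sqrt{|\mathcal V|}\,\mathbf{\Pi b}.$$
The construction takes polynomial time, since $n$ is constant.

If a labeling satisfies all edges, let $\mathbf c_v$ be the standard basis vector of the label of $v$. Then $\mathbf b=\mathbf c/\sqrt{|\mathcal V|}$ is a unit vector in $\mathcal H$, and all entries of $\mathbf{Lb}$ have modulus one.

*Few vertices have a large coordinate.* Fix a small $\delta>0$. Choose $\zeta=\delta^{10}/64$, and then choose $\mu$ with $\mu(16t^2/\delta^4)^2\le\delta^2/4$. Suppose that every labeling satisfies less than a fraction $\zeta$ of the edges. Let $\mathbf b$ be a unit vector, so that $\mathrm E_v\|\mathbf c_v\|^2\le1$. Define
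$$\mathcal V_0=\{v:\ \|\mathbf c_v\|_\infty>\delta,\ \|\mathbf c_v\|\le1/\delta\}.$$
We show, by the decoding argument of [5], that $|\mathcal V_0|\le\delta|\mathcal V|$.

Assume otherwise. For $v\in\mathcal V_0$, the set $T_v=\{i:|c_v(i)|\ge\delta/(4t)\}$ has at most $16t^2/\delta^4$ elements. By the choice of $\mu$, at least a fraction $\delta^2/4$ of all edges lie inside $\mathcal V_0$ and have both maps injective on the corresponding sets $T_v$.

On such an edge $(v,w)$, take $i$ with $|c_v(i)|>\delta$. The sum (19) over its fiber has modulus at least $3\delta/4$. In the matching fiber at $w$, at most one label belongs to $T_w$, and the others contribute at most $\delta/4$. That fiber therefore contains a label $i'$ with $|c_w(i')|\ge\delta/2$.

Now label each $v\in\mathcal V_0$ independently and uniformly among its coordinates of modulus at least $\delta/2$. There are at most $4/\delta^4$ of these. The expected fraction of satisfied edges is at least $(\delta^2/4)(\delta^4/4)^2=\zeta$, a contradiction.

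*The fading property.* By Markov's inequality and the bound on $|\mathcal V_0|$, the vertices with $\|\mathbf c_v\|_\infty>\delta$ form a fraction at most $\delta+\delta^2\le2\delta$. Since $\varphi(u)\le\sqrt u$, Cauchy–Schwarz bounds their contribution to the left side of (13) by $\sqrt{2\delta}$. Vertices with $\|\mathbf c_v\|\le\sqrt\delta$ contribute at most $\sqrt\delta$.

Every other vertex has $\|\mathbf c_v\|_\infty\le\sqrt\delta\,\|\mathbf c_v\|$. For such a vertex, $\mathbf z^T\mathbf c_v/\|\mathbf c_v\|$ is a sum of small independent proper complex variables, with total variance one. By Lindeberg's central limit theorem, its $W_1$ distance from $\mathcal{CN}(0,1)$ is at most some $\rho(\delta)$, where $\rho(\delta)\to0$ as $\delta\to0$, uniformly in $n$. Therefore
$$\mathrm E\,\varphi(|[\mathbf{Lb}]_\omega|^2)\le\mathrm E\,\varphi(\|\mathbf c_v\|^2\xi)+2\rho(\delta)+\sqrt{2\delta}+\sqrt\delta .$$
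By Jensen's inequality, the first term is at most $\mathrm E\,\varphi(\xi)$. Taking $\delta$ small enough gives (13). ■
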